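# NONPARAMETRIC ESTIMATORS WITH AN EXACTLY KNOWN ERROR LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be a bounded real parameter of an arbitrary i.i.d. model that can be estimated uniformly at a rate $n^{-\gamma}$, with $0<\gamma<1/2$. We construct a randomized estimator whose error is exactly centered Normal under every distribution of the model, with a prescribed standard deviation of order $n^{-\gamma}$. Its sample size is drawn independently of the data and is of order $n$ in probability. The best attainable tail of the sample size is proportional to the minimax error, so its mean is infinite when $n^{-\gamma}$ is the minimax rate. The result applies to the value of a density in a known Hölder ball. We also consider a whole density on the $d$-dimensional torus whose logarithm lies in a known Hölder ball of order $\beta$. An estimator whose relative error curve has a law free of the density exists if and only if $\beta>d$, and its optimal rate is then $n^{-(\beta-d)/(2\beta-d)}$.

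**Mathematics Subject Classification.** 62G07, 62G15, 62L12.

**Keywords and phrases.** Nonparametric density estimation, exact normality, confidence intervals, minimax rates, random sample size.

## Introduction

For a twice continuously differentiable density $f$ and a bandwidth $h_n$ of order $n^{-1/5}$, Hengartner and Matzner-Løber [10] apply a multiplicative correction to a kernel estimator and obtain

$$\sqrt{nh_n}\,\big(\hat f(x)-f(x)\big)\Longrightarrow \mathcal N\Big(0,\ f(x)\int K^2(u)\,du\Big).\tag{1}$$

The rate is optimal and the limit is centered, so the usual confidence interval has the stated asymptotic coverage. However, (1) concerns one density at a time. Such limits can hide poor behavior at nearby densities (Brown *et al.* [2]). In problems of this type, convergence to a limit law at the optimal rate cannot be locally uniform (Pfanzagl [17]).

Current methods deal with the bias in two ways. Calonico *et al.* [3] estimate it using additional smoothness. Armstrong and Kolesár [1] widen the interval to allow for its largest value, so that the coverage is asymptotically at least the nominal level. Neither approach gives an error whose law is known throughout the class.

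A random sample size changes what is possible. Rosenblatt [19] showed that density estimators from a fixed sample are biased, whereas Rychlik [20] obtained unbiased ones by randomizing the sample size. See also Rhee and Glynn [18] and Jacob and Thiery [13]. These methods fix the mean of the error and leave the rest of its law unknown. Exact error laws are available in special parametric models. Stein [21] obtained one for a Normal mean, which overcame an impossibility theorem of Dantzig [4], and Huber [12] obtained one for a Bernoulli mean.

The closest techniques come from the Bernoulli factory problem of Keane and O'Brien [14], in which coins of unknown bias $p$ are used to simulate a coin of bias $g(p)$. Nacu and Peres [16], Holtz *et al.* [11] and Taylor [22] relate the tail of the number of draws to the smoothness of $g$ or to its polynomial approximation. In those results the observations take finitely many values.

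This paper shows that the limit in (1) can be replaced by an identity in distribution, with a prescribed variance, provided that the sample size is random and a bound on the Hölder norm is known. More generally, any bounded parameter that is uniformly estimable at a rate $n^{-\gamma}$, $\gamma<1/2$, has an exactly Normal estimator at that rate. We determine the optimal tail of its sample size up to a factor that depends only on $\gamma$ (Theorem 1.3). For the error of the whole curve the answer is different: an exactly known law costs $d$ derivatives in dimension $d$ (Theorem 2.2).

## 1. Exactly Normal estimators

Let $X_1,X_2,\dots$ be i.i.d. on a standard Borel space, with law $P$ in a model $\mathcal P$, and let $\theta=\theta(P)$ be a real parameter. Let $\xi$ be an independent source of randomness. An *estimator* is a measurable function of $(\xi,X_1,\dots,X_N)$. Here $N\ge0$ is a stopping time, which may depend on $\xi$ and is almost surely finite under every $P\in\mathcal P$. Independent copies of an estimator are obtained by running it on unused observations with fresh randomness.

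We call $\hat\theta$ *exactly Normal with standard deviation* $\sigma>0$ if

$$\hat\theta\sim\mathcal N(\theta(P),\sigma^2)\qquad\text{for every }P\in\mathcal P.$$

We write $\varphi$ and $\Phi$ for the standard Normal density and distribution function. Constants $c,C$ may change from line to line.

### 1.1. Adding noise to a pilot estimator

Let $Y$ be a pilot estimator whose error is small compared with $\sigma$, and let $Z$ be an independent standard Normal variable. Then $Y+\sigma Z$ is approximately Normal, but its law still depends on the unknown law of the pilot error.

If $|Y-\theta|\le\varepsilon$ held with certainty, the smallest of the Normal densities centered within $\varepsilon$ of $Y$ would be a lower bound for the target density. Exact simulation from a sequence of such bounds is classical [5]. A statistical pilot misses with positive probability, however, and probability mass put in the wrong place cannot be taken back. The next construction repeats its earlier stages on fresh data to learn where they put their mass.

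### 1.2. A recursive estimator

We use the following assumption.

**(P)** For every $\varepsilon>0$ there is an estimator $Y_\varepsilon$ such that $\mathbb E_P\exp\{(Y_\varepsilon-\theta)^2/\varepsilon^2\}\le2$ for all $P\in\mathcal P$.

The pilots $Y_\varepsilon$ may be biased. Fix $0<a<1/2$ and $\sigma>0$, and for $k\ge0$ set

$$c_a=\tfrac16(1-2^{-a})(1-2^{a-1/2}),\qquad \delta_k=\tfrac12\,2^{-ak},\qquad \varepsilon_k=c_a\sigma2^{-ak},$$

$$\ell_k(u)=\varphi(u)e^{-\delta_k(1+u^2)},\qquad \mu_k=\int\ell_k=e^{-\delta_k}(1+2\delta_k)^{-1/2}.$$

The numbers $\mu_k$ increase strictly to one, and $1-\mu_k\le2\delta_k$. Put $\mu_{-1}=0$ and $T_{-1}=0$.

We define random functions $T_k\ge0$ of integral $\mu_k$ by recursion. First, let $U_k$ be the average of two independent copies of $T_{k-1}$. Second, compute a fresh pilot $Y_{\varepsilon_k}$ and set

$$F_k(y)=\frac1\sigma\,\ell_k\Big(\frac{y-Y_{\varepsilon_k}}{\sigma}\Big),\qquad G_k=\frac{(F_k-U_k)_+}{\int(F_k-U_k)_+},\qquad T_k=U_k+(\mu_k-\mu_{k-1})G_k.\tag{2}$$

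The denominator is at least $\int(F_k-U_k)=\mu_k-\mu_{k-1}>0$. Hence $G_k$ is a probability density, and

$$T_k\le\max(U_k,F_k).\tag{3}$$

To compute the estimator, draw $H$ independently of the data with $\mathbb P(H=k)=\mu_k-\mu_{k-1}$. Then build $G_H$, and draw $\hat\theta$ from the density $G_H$.

**Theorem 1.1.** *Under assumption (P), the estimator $\hat\theta$ is exactly Normal with standard deviation $\sigma$. When $H=k$, it uses $2^{k-j}$ copies of $Y_{\varepsilon_j}$ for each $0\le j\le k$. Moreover $\mathbb P(H\ge k)\le2^{a}2^{-ak}$.*

**Remark 1.** Simulation from random lower bounds that are compatible in conditional mean is due to Nacu and Peres [16] and Łatuszyński *et al.* [15]. There the compatible sequence has to be supplied. Recursion (2) produces one from arbitrary pilots.

The theorems are proved in Section 4. For bounded parameters, (P) follows from the existence, for every $\omega>0$, of an estimator $S_\omega$ with

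$$\inf_{P\in\mathcal P}\mathbb P_P\big(|S_\omega-\theta|\le\omega\big)\ge3/4.\tag{4}$$

The next lemma, proved in the Appendix, shows this by combining medians at several confidence levels, an idea used by Devroye *et al.* [6].

**Lemma 1.2.** *Suppose that $\theta$ takes values in an interval of length $D$ and that estimators (4) exist. Then (P) holds. For $\varepsilon\ge D$, the pilot $Y_\varepsilon$ uses no data. For $\varepsilon<D$, it uses at most $17\cdot4^i$ copies of $S_{\omega_i}$ for each $i\ge0$ such that $\omega_i=2^i\varepsilon/16$ is less than $D$.*

Let $r_n$ be the *minimax error*, that is, the infimum of the $\omega$ for which (4) can be achieved with $n$ observations. For a given $\gamma$, define

$$R_\infty=\limsup_{n\to\infty}n^\gamma r_n,\qquad \tau(\sigma)=\inf\ \limsup_{m\to\infty}\ m^\gamma\sup_{P\in\mathcal P}\mathbb P_P(N>m).$$

The infimum runs over all exactly Normal estimators with standard deviation $\sigma$, and $\inf\emptyset=\infty$. The following is our main theorem.

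**Theorem 1.3.** *Let $\mathcal P$ be any model, let $\theta$ take values in an interval of length $D<\infty$, and let $0<\gamma<1/2$. There are positive constants $c_\gamma,C_\gamma$, depending only on $\gamma$, such that the following hold for every $\sigma>0$.*

*(i) Suppose that $r_n\le Rn^{-\gamma}$ for all $n\ge1$, where $R\ge D$. Then there is an exactly Normal estimator with standard deviation $\sigma$ whose sample size is independent of the data and satisfies*

$$\mathbb P(N>m)\le C_\gamma\,\frac{R}{\sigma m^\gamma}\qquad\text{for all }m>0.\tag{5}$$

*(ii) With no assumption on $r_n$,*

$$c_\gamma\,\frac{R_\infty}{\sigma}\le\tau(\sigma)\le C_\gamma\,\frac{R_\infty}{\sigma}.$$

**Remark 2.** For $\sigma$ of order $n^{-\gamma}$, (5) gives $N=O_P(n)$, so nothing is lost in the rate. By (ii), stopping rules that look at the data improve the tail by at most a constant factor.

For $\beta>0$, put $r=\lceil\beta\rceil-1$. Let $\|g\|_\beta$ be the largest of the supremum norms of the partial derivatives of $g$ of orders $0,\dots,r$ and of the $(\beta-r)$-Hölder constants of those of order $r$.

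**Corollary 1.4.** *Consider the densities on $\mathbb R^d$ with $\|f\|_\beta\le L$, and put $\gamma=\beta/(2\beta+d)$. For every $n\ge1$ and $v>0$ there is an estimator $\hat f$ such that, for every $f$ in the class and every $x$,*

$$n^{\gamma}\big(\hat f(x)-f(x)\big)\sim\mathcal N(0,v^2).$$

*In particular, the interval $\hat f(x)\pm\Phi^{-1}(1-\alpha/2)\,vn^{-\gamma}$ has coverage exactly $1-\alpha$. The sample size depends neither on $x$ nor on the data, and*

$$\mathbb P(N>tn)\le C(\beta,L,d)\,v^{-1}t^{-\gamma}\qquad\text{for all }t>0.$$

*Conversely, every estimator of $f(x)$ that is exactly Normal over the class has $\mathbb E_fN^\gamma=\infty$ at each $f$ with $\|f\|_\beta<L$ and $f(x)>0$.*

*Proof.* Here $\theta=f(x)\in[0,L]$. A kernel estimator of sufficiently high order based on $m$ observations has mean squared error at most $Cm^{-2\gamma}$, uniformly in $f$ and $x$ [9]. By Chebyshev's inequality, Theorem 1.3(i) applies. The pilot sample sizes are the same for every $x$, so one draw of $H$ and one sample serve all $x$.

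For the converse, take a smooth compactly supported $\psi$ with $\int\psi=0$ and $\psi(0)=1$. For small $c$ and $h$, the function $f+ch^\beta\psi((\cdot-x)/h)$ belongs to the class. Its squared Hellinger distance from $f$ is $O(h^{2\beta+d})$. Apply Proposition 5.1 with $h$ a small multiple of $m^{-1/(2\beta+d)}$. □

**Remark 3.** The case $\beta=2$, $d=1$ has the rate $n^{-2/5}$ of (1). Unlike (1), the corollary needs a known bound $L$, and some such bound is unavoidable. The laws of an estimator under $f$ and $g$ differ in total variation by at most $\mathbb P_f(N>m)+m\|f-g\|_1$. Among all smooth densities, we can have $g(x)-f(x)=1$ with $\|f-g\|_1$ arbitrarily small.

## 2. Extensions

### 2.1. Sequential pilots and other rates

The estimators (4) may themselves be sequential, with a cost that varies over the model. The exactly Normal estimator inherits this variation.

**Proposition 2.1.** *Let $\theta$ take values in an interval of length $D<\infty$. The following are equivalent:*

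- *an exactly Normal estimator exists for some $\sigma$;*
- *one exists for every $\sigma$;*
- *estimators (4) exist for every $\omega$.*

*Moreover, let $\hat\theta$ be built from given estimators $S_\omega$. Suppose that, at some $P$, their mean sample sizes are at most $(R/\omega)^{1/\gamma}$ for all $\omega<D$, with $0<\gamma<a$. Then (5) holds at that $P$, with a constant depending on $a$ and $\gamma$. The construction uses neither $R$ nor $\gamma$.*

**Remark 4.** The root-$n$ rate is also preserved. Suppose that $r_n\le Rn^{-1/2}$ for all $n$, with $R\ge D$. The medians in the proof of Lemma 1.2 may share their data, so $Y_\varepsilon$ needs at most $C(R/\varepsilon)^2$ observations. Then $N\le C_a2^H(R/\sigma)^2$, which is $O_P(\sigma^{-2})$.

Faster rates are not preserved in general. Suppose that $\Delta=|\theta(P)-\theta(Q)|>0$, that $\mathrm{KL}(P,Q)<\infty$, and that $\mathbb P_P(N\le m)\ge1/2$. For small $\sigma$, the event $\{N\le m,\ |\hat\theta-\theta(P)|<\Delta/2\}$ has probability at least $1/4$ under $P$ and at most $e^{-\Delta^2/(8\sigma^2)}$ under $Q$. Hence $m\,\mathrm{KL}(P,Q)\ge\Delta^2/(32\sigma^2)-\log2$.

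**Remark 5.** Suppose that $\theta$ stays in a compact subset of $(0,1)$ and that $r_n=O(n^{-\gamma})$ with $\gamma<1/2$. Apply Theorem 1.3 to $\Phi^{-1}(\theta)$ with $\sigma=1$. The output is positive with probability exactly $\theta(P)$. This gives a Bernoulli factory with tail $O(m^{-\gamma})$ for an arbitrary model.

### 2.2. The whole density

Let $\mathcal L(\beta,L)$, with $L>0$, be the set of densities on the torus $\mathbb R^d/\mathbb Z^d$ such that $\|\log f\|_\beta\le L$. Apply Theorem 1.3 to $\theta=\log f(x)$, using the logarithm of a truncated kernel estimator in (4), and put $\hat f(x)=\exp(\hat\theta-\sigma^2/2)$. This estimator is positive and exactly unbiased, and it converges at the rate $n^{-\beta/(2\beta+d)}$. At each point, $\hat f(x)/f(x)$ has a known lognormal law. The joint law over all points may still depend on $f$.

Call a positive estimator $\hat f$ *distribution free* if $\log(\hat f/f)$ is a random element of $L^1$ whose law is the same for all $f\in\mathcal L(\beta,L)$. Such an estimator gives simultaneous confidence bands whose coverage does not depend on $f$.

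**Theorem 2.2.** *(i) If $\beta\le d$, no estimator is distribution free, whatever its stopping rule.*

*For $\beta>d$, put $\kappa=(\beta-d)/(2\beta-d)$. The following hold with positive constants $c,C$ depending only on $\beta,L,d$.*

*(ii) For every $0<\eta<1$ and all sufficiently large $n$, there is a continuous distribution free estimator with*

$$\sup_f\mathbb P_f(N>n)\le\eta\qquad\text{and}\qquad\sup_x\mathbb E\log^2\frac{\hat f(x)}{f(x)}\le C\eta^{-2}n^{-2\kappa}.$$

*(iii) If a distribution free estimator has $\mathbb P(N\le n)\ge1/2$ under the uniform density, then*

$$\mathbb P\big(\|\log(\hat f/f)\|_1>cn^{-\kappa}\big)>1/4.$$

**Remark 6.** The exponent $\kappa$ is the usual minimax exponent for smoothness $\beta-d$. With two derivatives, the rate is $n^{-1/3}$ on the circle, and no distribution free estimator exists in dimension two or more.

## 3. Discussion

For a bounded parameter whose minimax rate is $n^{-\gamma}$, $\gamma<1/2$, all nuisance parameters can be removed exactly at that rate. Tests based on $\hat\theta$ have a known power function that depends on $P$ only through $\theta(P)$. This is the property that Dantzig and Stein studied for the Normal mean.

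The price is an occasional very large sample. In Corollary 1.4, a large $v$ makes $\mathbb P(N>n)$ as small as desired, but no method makes the mean of $N$ finite. Our estimators are randomized and their constants are far from optimized. The density estimates need not integrate to one, and we make no claim about their practical performance.

Two questions remain open. One is the sharp constant in Theorem 1.3(ii) for density estimation. The other is whether the rate in Theorem 2.2 can be attained with a Gaussian error curve, since ours contains log-gamma terms.

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1.1

The count of pilots follows from the recursion, and the bound on $H$ follows from $1-\mu_k\le2\delta_k$. After dividing $\theta$ by $\sigma$, we may assume that $\sigma=1$. The main step is to show that no stage puts too much mass anywhere on average.

**Proposition 4.1.** *For all $P\in\mathcal P$, $k\ge0$ and $y\in\mathbb R$, we have $\mathbb E_PT_k(y)\le\varphi(y-\theta)$.*

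*Proof.* Fix $P$ and $y$, and let $\|\cdot\|_2$ be the $L^2(\mathbb P_P)$ norm. Put

$$u=y-\theta,\quad s_k=\delta_k(1+u^2/2),\quad t_k=e^{-s_k/2},\quad b_k=s_kt_k,\quad\lambda=(1-2^{-a})/2.$$

Since $s_{k+1}=2^{-a}s_k$,

$$t_{k+1}-t_k=t_k(e^{\lambda s_k}-1)\ge\lambda b_k\qquad\text{and}\qquad b_k\le2^ab_{k+1}.\tag{6}$$

Define

$$Z_k=\Big(\frac{F_k(y)}{\varphi(u)}-t_k\Big)_+,\qquad V_k=\Big(\frac{T_k(y)}{\varphi(u)}-t_k\Big)_+.$$

We first bound $Z_k$. Let $\Delta=Y_{\varepsilon_k}-\theta$. Because $(u-\Delta)^2\ge u^2/2-\Delta^2$ and $\delta_k\le1/2$,

$$\frac{F_k(y)}{\varphi(u)}=\exp\big\{u\Delta-\Delta^2/2-\delta_k-\delta_k(u-\Delta)^2\big\}\le e^{|u\Delta|-s_k}.$$

With $z=(|u\Delta|-s_k/2)_+$, this gives $Z_k\le t_k(e^z-1)\le t_kze^z$. From $|u|\le1+u^2/2$ we get $z\le s_k|\Delta|/\delta_k$. From $|u\Delta|\le\delta_ku^2/4+\Delta^2/\delta_k$ we get $z\le\Delta^2/\delta_k$. Therefore

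$$Z_k\le b_k\frac{|\Delta|}{\delta_k}e^{\Delta^2/\delta_k}.$$

Let $w=\Delta^2/\varepsilon_k^2$, and recall that $\varepsilon_k=2c_a\delta_k$. Since $8c_a^2\delta_k\le1/2$ and $w\le e^{w/2}$, we obtain $Z_k^2\le4c_a^2b_k^2e^w$. By (P),

$$\|Z_k\|_2\le3c_ab_k=(1-2^{a-1/2})\,\lambda b_k.\tag{7}$$

We now show by induction that $\|V_k\|_2\le\lambda b_k$. For $k=0$ this follows from (7), because $T_0=F_0$. Assume it for $k$, so that also $\mathbb EV_k\le\lambda b_k$. Let $\bar V$ be the average of the two independent copies of $V_k$ that arise in forming $U_{k+1}$. Then $U_{k+1}(y)/\varphi(u)\le t_k+\bar V$, and (6) gives

$$\Big(\frac{U_{k+1}(y)}{\varphi(u)}-t_{k+1}\Big)_+\le(\bar V-\lambda b_k)_+\le|\bar V-\mathbb EV_k|.$$

The right side has norm at most $\|V_k\|_2/\sqrt2\le2^{a-1/2}\lambda b_{k+1}$. By (3) and (7),

$$\|V_{k+1}\|_2\le\|Z_{k+1}\|_2+2^{a-1/2}\lambda b_{k+1}\le\lambda b_{k+1}.$$

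This completes the induction. Finally, $\mathbb ET_k(y)/\varphi(u)\le t_k+\lambda b_k\le t_{k+1}\le1$. □

Since $\mathbb EU_k=\mathbb ET_{k-1}$, the density of $\hat\theta$ is

$$\sum_{k\ge0}(\mu_k-\mu_{k-1})\,\mathbb EG_k(y)=\sum_{k\ge0}\big(\mathbb ET_k(y)-\mathbb ET_{k-1}(y)\big)=\lim_{k\to\infty}\mathbb ET_k(y)\le\varphi(y-\theta).$$

Both sides integrate to one, so they agree almost everywhere. □

### 4.2. Proof of Theorem 1.3 and Proposition 2.1

*Existence.* Estimators (4) give exactly Normal estimators for every $\sigma$, by Lemma 1.2 and Theorem 1.1. Conversely, an average of sufficiently many copies of one exactly Normal estimator satisfies (4).

*Upper bounds.* Let $\gamma<a<1/2$. For Theorem 1.3 we take $a=(\gamma+1/2)/2$. Suppose that under $P$, for each $\omega<D$, the estimator $S_\omega$ has mean sample size at most $(R/\omega)^{1/\gamma}+n_0$. Since $4\cdot2^{-1/\gamma}<1$, Lemma 1.2 gives pilots of mean sample size at most

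$$C(R/\varepsilon)^{1/\gamma}+Cn_0(D/\varepsilon)^2.$$

We sum this over the pilots counted in Theorem 1.1. Both sums are geometric, because $a/\gamma>1$ and $2a<1$. Thus

$$\mathbb E[N\mid H=k]\le\big(C_1R2^{ak}/\sigma\big)^{1/\gamma}+Cn_0(D/\sigma)^22^k.\tag{8}$$

Suppose that $n_0=0$, and put $z=\sigma m^\gamma/(C_1R)$. By Markov's inequality,

$$\mathbb P(N>m)\le\sum_{k\ge0}2^a2^{-ak}\min\big\{1,(2^{ak}/z)^{1/\gamma}\big\}\le C/z.\tag{9}$$

This proves Proposition 2.1.

Under the assumption of (i), for $\omega<D\le R$ we can choose $S_\omega$ with a fixed sample size of at most $2(R/\omega)^{1/\gamma}$. Then $N$ is a function of $H$, and (9) proves (i).

For the upper bound in (ii), assume $R_\infty<\infty$ and take $R>R_\infty$. For some $n_0$, we can choose $S_\omega$ with a fixed sample size of at most $(R/\omega)^{1/\gamma}+n_0$. The second term of (8) is smaller than the first for all but finitely many $k$. Those finitely many values do not contribute to $\mathbb P(N>m)$ when $m$ is large. Hence (9) holds for large $m$, with a constant depending only on $\gamma$. Let $R$ decrease to $R_\infty$.

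*Lower bound.* Let $(\hat\theta,N)$ be exactly Normal, with $\sup_P\mathbb P_P(N>m)\le Bm^{-\gamma}$ for all large $m$, where $B>0$. We build a fixed sample estimator from it, allocating runs as in multilevel Monte Carlo [8].

Let $t$ be the average of 25 runs. Then $|t-\theta|\le\sigma$ except with probability at most $1/25$. Conditionally on $t$, we use new runs to estimate

$$p=\mathbb P(\hat\theta>t)=\Phi\big((\theta-t)/\sigma\big).$$

Choose $k_0$ such that, for all $k\ge k_0$ and all $P$,

$$\mathbb P(N>2^k)\le B2^{-k\gamma},\qquad\mathbb E\min(N,2^k)\le3B2^{k(1-\gamma)}.$$

For large $J$, put $\omega=B2^{-J\gamma}\le1$ and $\zeta=1/2-\gamma$. Up to a remainder of at most $\omega$, the number $p$ is the sum of

$$p_*=\mathbb P(\hat\theta>t,\ N\le2^{k_0})\qquad\text{and}\qquad p_k=\mathbb P(\hat\theta>t,\ 2^k<N\le2^{k+1}),\quad k_0\le k<J.$$

Estimate $p_*$ by its frequency in $\lceil\omega^{-2}\rceil$ runs, each abandoned after $2^{k_0}$ observations. The variance is at most $\omega^2$ and the cost is $o(2^J)$.

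Estimate $p_k$ by its frequency in $\lceil\omega^{-2}B2^{-k\gamma}2^{\zeta(J-k)}\rceil$ runs, each abandoned after $2^{k+1}$ observations. Since $p_k\le B2^{-k\gamma}$, the variance is at most $\omega^22^{-\zeta(J-k)}$. The number inside the ceiling is at least one, so the mean cost is at most

$$2\omega^{-2}B2^{-k\gamma}2^{\zeta(J-k)}\cdot6B2^{k(1-\gamma)}=12\cdot2^J2^{-\zeta(J-k)}.$$

For large $J$, the sum $\hat p$ of these frequencies therefore has mean squared error at most $C_2\omega^2$ and mean cost at most $C_22^J$, where $C_2$ depends only on $\gamma$.

Given $n$, take the largest $J$ with $40C_22^J\le n$. Truncate $\hat p$ to $[\Phi(-1),\Phi(1)]$ and return $t+\sigma\Phi^{-1}(\hat p)$. Return zero if the $n$ observations run out first.

The first 25 runs need more than $n/2$ observations with probability $o(1)$, uniformly in $P$. The other runs do so with probability at most $1/20$. By Chebyshev's inequality, the error of the result is at most $5\sqrt{C_2}\,\sigma\omega/\varphi(1)$, except with probability

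$$1/25+1/25+1/20+o(1)<1/4.$$

Hence $R_\infty\le C\sigma B$, with $C$ depending only on $\gamma$. □

### 4.3. Proof of Theorem 2.2(ii)

Let $h=2^{-J}$ and $M=h^{-d}$, with $J$ chosen below. Use periodized Daubechies wavelets that are continuous and orthogonal to polynomials of degree at most $r=\lceil\beta\rceil-1$. With the basis functions scaled to be uniformly bounded,

$$\log f=\sum_k\alpha_k\phi_k+\sum_{j\ge J}\sum_l\alpha_{jl}\psi_{jl}.$$

We use the following standard facts [9, Ch. 4]. The first sum has $M$ terms, and level $j$ has at most $C2^{jd}$ terms. For a compactly supported scaling function $\phi$,

$$\alpha_k=\int\phi(z)\log f(hk+hz)\,dz,\qquad|\alpha_{jl}|\le C2^{-j\beta},\qquad\sum_k|\phi_k|\le C,\qquad\sum_l|\psi_{jl}|\le C.$$

*Step 1: reduction to probabilities of cubes.* We extrapolate on the logarithmic scale, as in Terrell and Scott [23]. Put

$$A(x,t)=\log\int_{[0,1]^d}f(x+tz)\,dz.$$

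Then $A(x,0)=\log f(x)$, and $\|A\|_\beta\le C$ on $\mathbb R^{d+1}$.

Let $(z_i,t_i)$ run over the grid $\{0,\dots,r\}^d\times\{1,\dots,r+1\}$. A polynomial $p$ of degree at most $r$ is determined by its values on this grid. Hence there are constants $w_i$ such that $\int\phi(z)p(z,0)\,dz=\sum_iw_ip(z_i,t_i)$ for all such $p$. Taylor's formula gives

$$\alpha_k=\sum_iw_i\log\frac{P_f(Q_{ki})}{|Q_{ki}|}+\rho_k,\qquad|\rho_k|\le Ch^\beta,\tag{10}$$

where $Q_{ki}=hk+hz_i+[0,ht_i)^d$. Each point lies in at most $B=\sum_it_i^d$ of these cubes.

*Step 2: the cubes.* We use the gamma waiting times of Huber [12]. Give the observations the arrival times of a unit rate Poisson process. Assign each observation to at most one cube, choosing each cube that contains it with probability $1/B$. The cubes then receive independent Poisson processes with rates $P_f(Q_{ki})/B$.

Let $q=\lceil h^{-2(\beta-d)}\rceil$, and let $\tau_{ki}$ be the time of the $q$th arrival in $Q_{ki}$. The variables $\Gamma_{ki}=\tau_{ki}P_f(Q_{ki})/B$ are independent $\mathrm{Gamma}(q,1)$, and

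$$\log\frac{qB}{\tau_{ki}|Q_{ki}|}=\log\frac{P_f(Q_{ki})}{|Q_{ki}|}-\log\frac{\Gamma_{ki}}q.\tag{11}$$

The left side is observable, and $\mathbb E\log^2(\Gamma_{ki}/q)\le C/q$.

Choose the largest $J$ with $4Be^LqM\le n$, so that $h\asymp n^{-1/(2\beta-d)}$. Except with probability at most $CM(2/e)^q$, all the $\Gamma_{ki}$ are at most $2q$. Since $f\ge e^{-L}$, all the $\tau_{ki}$ are then at most $n/2$. Thus this step uses more than $n$ observations with probability $o(1)$, uniformly in $f$.

*Step 3: the small coefficients.* Each $\rho_k$ and each $\alpha_{jl}$ is a Lipschitz function of $f$ in the supremum norm on $\{e^{-L}\le f\le e^L\}$. Histograms truncated to this range are uniformly consistent in that norm over the class. So each of these parameters has fixed sample estimators satisfying (4).

Apply Lemma 1.2 and Theorem 1.1, with $a=1/4$, to each parameter independently, using unused observations. Take the standard deviation $\sigma$ for $\rho_k$, and $\sigma_j=\sigma2^{-(j-J)(\beta-d)/2}$ for $\alpha_{jl}$.

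A run with range $D$ and standard deviation $\sigma'$ needs data only if $c_a\sigma'2^{-aH}<D$. By Theorem 1.1, this has probability at most $CD/\sigma'$. The expected number of runs that need any data is therefore at most

$$C\frac{Mh^\beta}{\sigma}+C\sum_{j\ge J}\frac{2^{j(d-\beta)}}{\sigma_j}\le C_3\frac{h^{\beta-d}}{\sigma}.$$

Set $\sigma=2C_3h^{\beta-d}/\eta$. Almost surely only finitely many runs need data, so the total sample size is finite. With probability at least $1-\eta/2$, none of them does. Hence $\sup_f\mathbb P_f(N>n)\le\eta$ for large $n$.

*Step 4: the error.* Define $\log\hat f$ by substituting these estimates and (11) into (10) and the wavelet series. Then

$$\log\frac{\hat f}{f}=\sum_k\Big(\sigma Z_k-\sum_iw_i\log\frac{\Gamma_{ki}}q\Big)\phi_k+\sum_{j\ge J}\sigma_j\sum_lZ_{jl}\psi_{jl},$$

where the $Z_k$ and $Z_{jl}$ are standard Normal and all the variables are independent. This law does not depend on $f$. The series converges uniformly almost surely, because $\mathbb E\max_l|Z_{jl}|\le C\sqrt{j+1}$. By Minkowski's inequality, its second moment at each point is at most $C(\sigma^2+1/q)\le C\eta^{-2}n^{-2\kappa}$. □

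### 4.4. Proof of Theorem 2.2(i) and (iii)

Divide the torus into $M=h^{-d}$ cubes, where $1/h$ is an integer. Let $\chi\ne0$ be smooth and supported in $(0,1)^d$, with $\int\chi=0$ and $|\chi|\le1$. Let $\chi_k$ be its copy on the $k$th cube, with the same height. For $\delta=c_0h^\beta$ and $s\in[-\delta,\delta]^M$, define the density

$$f_s=\exp\Big(\sum_ks_k\chi_k-c(s)\Big).$$

Jensen's inequality and Hoeffding's lemma give $0\le c(s)\le\delta^2$. For a sufficiently small $c_0\le1$, all the $f_s$ belong to $\mathcal L(\beta,L)$.

Define $\pi:L^1\to\mathbb R^M$ by $\pi_k(g)=M\|\chi\|_2^{-2}\int g\chi_k$, and let $|\cdot|_1$ be the $\ell^1$ norm. Then

$$\pi(\log f_s)=s\qquad\text{and}\qquad|\pi(g)|_1\le M\|\chi\|_2^{-2}\|g\|_1.\tag{12}$$

Let $\hat f$ be distribution free, and put $W=\pi(\log\hat f)$. Under $f_s$, the law $\Pi$ of $W-s$ does not depend on $s$. Write $\mathbb P_s$ for probability under $f_s$.

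Suppose that $\mathbb P_0(N\le n)\ge1/2$ and $\mathbb P_0(|W|_1\le M\varrho)\ge3/4$ for some $\varrho>0$. We claim that

$$M\log\Big(1+\frac{\delta}{2e\varrho}\Big)\le\log8+\delta\Lambda+n\delta^2,\qquad\text{where }\Lambda=8\min(n,\sqrt{nM}).\tag{13}$$

Put $D_k=\sum_{i\le n}\chi_k(X_i)$. Then $\mathbb E_0\sum_k|D_k|\le\min(n,\sqrt{nM})$. By Markov's inequality, the event

$$E=\Big\{N\le n,\ |W|_1\le M\varrho,\ \sum_k|D_k|\le\Lambda\Big\}$$

has $\mathbb P_0(E)\ge1/8$. On $E$, the likelihood ratio of $f_s$ to $f_0$ for the first $n$ observations is at least $\lambda=e^{-\delta\Lambda-n\delta^2}$, for all $s$ at once.

Let $\nu(A)=\mathbb P_0(E,\ W\in A)$. The event in this definition is determined by $\xi,X_1,\dots,X_n$. Hence, for every Borel set $A$ and every $s$,

$$\Pi(A)=\mathbb P_s(W\in A+s)\ge\lambda\,\nu(A+s).$$

Convolve $\Pi$ and $\nu$ with a continuous probability density supported in $\{|y|_1\le M\varrho\}$. The resulting continuous functions $p$ and $g$ satisfy $\int p=1$, $\int g\ge1/8$ and

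$$p(y)\ge\lambda\sup_{s\in[-\delta,\delta]^M}g(y+s).\tag{14}$$

The support of $g$ lies in the $\ell^1$ ball of radius $2M\varrho$, whose volume is $(4M\varrho)^M/M!\le(4e\varrho)^M$.

The Brunn–Minkowski inequality [7] states that $|A+A'|^{1/M}\ge|A|^{1/M}+|A'|^{1/M}$ for nonempty bounded measurable sets with a measurable sum. For every $t>0$ it gives

$$\big|\{g>t\}+[-\delta,\delta]^M\big|\ge\big|\{g>t\}\big|\Big(1+\frac{\delta}{2e\varrho}\Big)^M.$$

By (14), the set on the left is contained in $\{p>\lambda t\}$. Integrating over $t$ yields $1/\lambda\ge\frac18(1+\delta/(2e\varrho))^M$, which is (13).

Whenever the right side of (13) is at most 12, we get $\delta/(2e\varrho)\le e^{12/M}-1\le e^{12}/M$. In that case

$$\varrho\ge c\,\delta M=c\,c_0h^{\beta-d}.\tag{15}$$

To prove (iii), take $1/h=\lceil n^{1/(2\beta-d)}\rceil$. Then $\delta\sqrt{nM}\le1$ and $n\delta^2\le1$, so (15) applies and gives $\varrho\ge cn^{-\kappa}$. Since $\log f_0=0$, part (iii) follows from (12).

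To prove (i), fix $n$ with $\mathbb P_0(N\le n)\ge1/2$ and let $h\to0$. For every $g\in L^1$ we have $|\pi(g)|_1/M\to0$. This holds for continuous $g$ because $\int\chi=0$, and it extends to $L^1$ by (12). Thus every fixed $\varrho>0$ satisfies the hypothesis of (13) for small $h$. The right side of (13) tends to $\log8$. When $\beta\le d$, (15) then gives $\varrho\ge cc_0$ for every $\varrho>0$, a contradiction. □

## 5. Appendix

*Proof of Lemma 1.2.* If $\varepsilon\ge D$, take $Y_\varepsilon$ to be the midpoint of the interval.

Otherwise, let $I$ be the least integer with $\omega_I\ge D$, and let $\bar S_I$ be the midpoint. For $i<I$, let $\bar S_i$ be the median of $4^{i+2}+1$ independent copies of $S_{\omega_i}$. By Hoeffding's inequality,

$$\mathbb P(|\bar S_i-\theta|>\omega_i)\le\exp(-2\cdot4^i).$$

Put $\tilde S_I=\bar S_I$. For $i=I-1,\dots,0$, let $\tilde S_i$ be the point of $[\tilde S_{i+1}-3\omega_i,\ \tilde S_{i+1}+3\omega_i]$ nearest to $\bar S_i$. Set $Y_\varepsilon=\tilde S_0$.

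Suppose that $|\bar S_j-\theta|\le\omega_j$ for all $i\le j\le I$, which is automatic when $i=I$. Then $\tilde S_j=\bar S_j$ for these $j$, and

$$|Y_\varepsilon-\theta|\le\omega_i+3\sum_{j<i}\omega_j\le4\omega_i.$$

By a union bound, $w=(Y_\varepsilon-\theta)^2/\varepsilon^2$ satisfies $\mathbb P(w>4^i/16)\le2\exp(-2\cdot4^i)$ for all $i\ge0$. Consequently

$$\mathbb Ee^w\le e^{1/16}+2\sum_{i\ge0}\exp\big(4^i/4-2\cdot4^i\big)<2.$$

No independence between different medians was used. □

**Proposition 5.1.** *Let $0<\gamma<1/2$, $b>0$ and $P\in\mathcal P$. Suppose that for all large $m$ there is $Q_m\in\mathcal P$ with*

$$\int\big(\sqrt{dP}-\sqrt{dQ_m}\big)^2\le1/m\qquad\text{and}\qquad|\theta(P)-\theta(Q_m)|\ge bm^{-\gamma}.$$

*Then every exactly Normal estimator with standard deviation $\sigma$ satisfies*

$$\limsup_{m\to\infty}m^\gamma\,\mathbb P_P(N\ge m)\ge c\,b/\sigma,$$

*where $c>0$ depends only on $\gamma$. In particular, $\mathbb E_PN^\gamma=\infty$.*

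*Proof.* For $k\ge0$, let block $k$ consist of the observations $2^k,\dots,2^{k+1}-1$. Its laws under $P$ and $Q_m$ are at total variation distance at most $\min\{1,(2^k/m)^{1/2}\}$. Couple the two versions of each block maximally, independently across blocks, and use the same $\xi$ for both runs.

The outputs can differ only if the run under $P$ enters a block on which the two samples differ. The event $\{N\ge2^k\}$ does not depend on block $k$. Comparing with the total variation distance between the two Normal laws gives

$$2\Phi\Big(\frac{bm^{-\gamma}}{2\sigma}\Big)-1\le\sum_{k\ge0}\mathbb P_P(N\ge2^k)\min\{1,(2^k/m)^{1/2}\}.$$

If $\mathbb P_P(N\ge j)\le Bj^{-\gamma}$ for all large $j$, the right side is at most $C_\gamma Bm^{-\gamma}+O(m^{-1/2})$. Multiplying by $m^\gamma$ and letting $m\to\infty$ gives $C_\gamma B\ge b/(\sigma\sqrt{2\pi})$.

Finally, $\mathbb E_PN^\gamma<\infty$ would imply $m^\gamma\mathbb P_P(N\ge m)\to0$. □
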